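# Lower Bounds for Recursive Simplex Splitting in Approximate Multiparametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filippi's algorithm approximates a linear program with $p$ right-hand side parameters by splitting a parameter simplex recursively at one point at a time. Its basic version is polynomial in the size of its own output. We show that no choice of the splitting points makes this output polynomial in the input size, the inverse of the tolerance, and the size of a smallest triangulation of the value function. For every large $p$, we construct a program of polynomial size, with optimal values in $[0,2]$, which is solved exactly by at most $p^3$ simplices. Every recursive splitting of its parameter simplex needs at least $p^{(1/2-o(1))p}$ simplices to attain a certain tolerance of the form $p^{-o(p)}$. On other instances, a superpolynomial gap occurs at a tolerance of order $p^{-2}$. For the splitting points chosen by Filippi (with basic dual solutions) and by Bemporad and Filippi, an exponential gap occurs already with two parameters.

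**Key Words.** Multiparametric programming, linear programming, approximation methods, lower bounds, stellar subdivisions, Hadamard matrices.

## 1. Introduction

An explicit solution of a multiparametric linear program is a table of regions of the parameter space, each with an affine formula for an optimizer. In applications such as model predictive control, the table must be stored, so its length matters as much as the time spent on each entry.

Exact methods, beginning with Gal and Nedoma (Ref. 1), list the critical regions of optimal bases. Filippi (Ref. 2) proposed instead to interpolate optimizers at the vertices of a simplex. If the error may exceed a tolerance $\epsilon$, the simplex is split at one of its points and the pieces are treated recursively. Bemporad and Filippi (Ref. 3) extended the method to convex programs, splitting at a point of maximum error. Malyuta and Açıkmeşe (Ref. 4) treated mixed-integer programs, splitting at the midpoint of a longest edge.

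The basic algorithm of Ref. 2 is proved there to be polynomial in its output size. As Nemesch, Ruzika, Thielen, and Wittmann (Ref. 5) recently pointed out, no polynomial bound on that size is given. Since exact solutions can be exponentially long even for one parameter (Murty, Ref. 6), it is natural to compare the output with the shortest table of the same kind. With one parameter, such comparisons are favorable. The chord method of Eisner and Severance (Ref. 7) solves a number of programs linear in the number of breakpoints, and Daskalakis, Diakonikolas, and Yannakakis (Ref. 8) proved that its performance ratio on normalized curves is sublogarithmic in $1/\epsilon$. With several parameters, Ref. 2 observes that the output for $\epsilon=0$ is at least as large as a triangulation of the value function, but does not say how much larger it can be.

Two geometric results are related to this question. Avis, Bremner, and Seidel (Ref. 9) defeated convex hull algorithms based on triangulation by means of polytopes all of whose triangulations are large; here, we need instances which do have a small triangulation. Adiprasito and Pak (Ref. 10) proved that any two triangulations of a polyhedron have a common iterated stellar subdivision. Their construction is polynomial in the plane, and they estimate an exponential dependence on the dimension in general. We know of no published superpolynomial lower bound on the cost of refining a triangulation of a simplex by recursive splitting.

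In this paper, we prove such a bound for arbitrary splitting points. We construct programs with optimal values in $[0,2]$ whose parameter simplex is triangulated by at most $p^3$ critical regions, while recursive splitting needs at least $p^{(1/2-o(1))p}$ simplices at a tolerance $p^{-o(p)}$ (Corollary 4.1). At a tolerance of order $p^{-2}$, we obtain $O(p^2)$ critical regions against $p^{\Omega(\log\log p)}$ simplices (Corollary 4.2).

The obstruction is an inequality of Goodman (Ref. 11) on Markov chains. It implies that a simplex built from Hadamard matrices contains only very small simplices obtainable by splitting. The main work is to make such a simplex a critical region of a program having few other regions. To this end, we factor its vertex matrix into small blocks and let each factor generate one layer of a concave function.

We also show that the splitting points of Refs. 2–3 can be far from the best ones in the plane. With two parameters, $m$ constraints, integer data of $O(m)$ bits, and basic dual solutions, they produce at least $2^{\lfloor m/2\rfloor-2}$ triangles for $\epsilon\le1$. Other splitting points solve the same instance exactly with at most $2m-1$ triangles (Theorem 5.1).

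## 2. Recursive Partitions

We consider the problem

$$(\mathrm{LP}_\theta)\qquad \phi(\theta)=\max_x\{c^Tx: Ax\le b+F\theta\},$$

where $\theta$ ranges over a $p$-dimensional simplex $\Theta$ on which the optimum is finite. The value function $\phi$ is concave and piecewise affine. Given a full-dimensional simplex $S\subseteq\Theta$, let $\hat\phi_S$ be the affine function which agrees with $\phi$ at the vertices of $S$. Then, $\hat\phi_S\le\phi$ on $S$. We put

$$\operatorname{err}(S)=\max_{\theta\in S}\,[\phi(\theta)-\hat\phi_S(\theta)],\qquad \epsilon^{\rm MAX}=\operatorname{err}(\Theta).$$

Let $\theta^*\in S$ have barycentric coordinates $\mu$. *Splitting* $S$ at $\theta^*$ produces one child for each $i$ with $\mu_i>0$, obtained by putting $\theta^*$ in place of the $i$th vertex. A *recursive partition* is obtained from $\{\Theta\}$ by finitely many replacements of a simplex with its children; it need not be face-to-face. A simplex is *reachable* if it belongs to some recursive partition. We compare two quantities:

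- $R(\epsilon)$, the least size of a recursive partition whose simplices all have error at most $\epsilon$;
- $N$, the least size of a face-to-face triangulation of $\Theta$ such that $\phi$ is affine on each simplex.

Size always means the number of full-dimensional simplices. Any algorithm which returns a recursive partition with error at most $\epsilon$ returns at least $R(\epsilon)$ simplices, whatever its splitting rule, error estimate, and LP solver.

Until the end of Section 4, we write $d=p+1$ and use barycentric coordinates, so that

$$\Theta=\{\theta\in\mathbb R^d:\theta\ge0,\ \mathbf 1^T\theta=1\}.$$

The vertices of $\Theta$ are the unit vectors $e_1,\dots,e_d$, and its centroid is $o=\mathbf 1/d$. We put $E=\{y\in\mathbb R^d:\mathbf 1^Ty=0\}$. Boundaries and volumes are relative to $E$ or to $o+E$, with $\operatorname{vol}\Theta=1$.

The following statement is the discrete form of Goodman's inequality (Ref. 11). We include its short proof.

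**Proposition 2.1.** Let $S$ be reachable, and let the $i$th column of $V$ be the $i$th vertex of $S$. Then,

$$\operatorname{vol}S=\det V\le\prod_{i=1}^dV_{ii}.$$

**Proof.** The assertion holds for $S=\Theta$, where $V=I$. Passing to a child replaces the $i$th column of $V$ by $V\mu$, where $\mu\ge 0$ and $\mu_i>0$. The volume and the determinant are multiplied by $\mu_i$. Since $V\ge0$, the new $i$th diagonal entry is at least $\mu_iV_{ii}$. The other diagonal entries do not change. □

**Example 2.1.** Let $p=2$. The triangle spanned by the midpoints of the edges of $\Theta$ has volume $1/4$, and its points have all coordinates at most $1/2$. Hence, a reachable triangle inside it has volume at most $1/8$. Its vertex matrix is, up to scaling, the basic example of a prime nonnegative matrix (Richman and Schneider, Ref. 12).

## 3. Construction

Fix integers $q\ge3$ and $a,r\ge1$ such that $q+1$ is a power of two and $aq^r\le d$. Define

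$$L=arq^{r-1},\qquad \gamma=\frac1{2dL},\qquad \rho=\frac{\gamma}{2d},\qquad D=2^{-q}(q+1)^{(q+1)/2}.\tag{1}$$

We construct $L$ matrices, then a chain of nested simplices, and finally a linear program.

Let $q+1=2^\nu$. Index the rows and columns of a $q\times q$ matrix $Z$ by the nonzero vectors of $\mathbb F_2^\nu$, and let each entry be the scalar product of its indices, read as the real number 0 or 1. This is the usual zero-one form of a Sylvester–Hadamard matrix. It is symmetric, each row has $w=(q+1)/2$ ones, and two distinct rows share $w/2$ ones. Denoting by $J$ the matrix of ones, we have

$$ZJ=wJ,\qquad Z^2=(w/2)(I+J).$$

Consequently, $G=Z/w$ is doubly stochastic, and

$$G^{-1}=2Z-J,\qquad |\det G|=w^{-q}D.\tag{2}$$

A *block move* is a $d\times d$ matrix which acts as $G$ on some $q$ coordinates and as the identity on the others.

**Proposition 3.1.** There exist block moves $G_1,\dots,G_L$ such that $B=G_1\cdots G_L$ satisfies

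$$|\det B|=D^L\prod_{i=1}^d\alpha_i,$$

where $\alpha_i$ is the largest entry in the $i$th row of $B$.

**Proof.** We use the standard factorization of a Kronecker power (Good, Ref. 13):

$$G^{\otimes r}=\prod_{k=1}^r\left(I_{q^{k-1}}\otimes G\otimes I_{q^{r-k}}\right).$$

Each factor applies $G$ to $q^{r-1}$ disjoint sets of coordinates. Let $B$ be block diagonal, with $a$ blocks $G^{\otimes r}$ and an identity block of order $d-aq^r$. Then, $B$ is a product of $L$ block moves, and (2) gives $|\det B|=w^{-qL}D^L$. Moreover, $\alpha_i=w^{-r}$ for $aq^r$ rows and $\alpha_i=1$ for the others. Hence, $\prod_i\alpha_i=w^{-qL}$. □

Let $B_0=I$ and $B_j=G_1\cdots G_j$. These matrices are doubly stochastic and nonsingular, so they fix $o$ and map $E$ onto itself. For $j=0,\dots,L$, define

$$\kappa_j=(1-\gamma)^j,\qquad C_j=\kappa_jB_j(\Theta-o),\qquad S_j=o+C_j.$$

In particular, $S_0=\Theta$, and each $C_j$ contains the origin in its interior.

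**Proposition 3.2.** For $j=1,\dots,L$,

$$\frac1{2d}\,C_{j-1}\subseteq C_j\subseteq(1-\gamma)C_{j-1}.\tag{3}$$

**Proof.** The second inclusion follows from $G_j\Theta\subseteq\Theta$. By (2), all entries of $G_j^{-1}$ are at least $-1$. Thus, for $\theta\in\Theta$,

$$o+\frac{G_j^{-1}(\theta-o)}{d+1}=\frac{\mathbf 1+G_j^{-1}\theta}{d+1}\in\Theta.$$

Hence, $(\Theta-o)/(d+1)\subseteq G_j(\Theta-o)$. Apply $\kappa_jB_{j-1}$ to this inclusion, and note that $(1-\gamma)/(d+1)\ge1/(2d)$. □

Let $V_j$ be the matrix whose columns are the vertices of $S_j$, with $V_0=I$. Define the heights

$$h_0=0,\qquad h_j=1+\rho+\dots+\rho^{j-1},\quad j=1,\dots,L.$$

Our instance is the following packing problem, with variables $x^1,\dots,x^L\in\mathbb R^d$:

$$\phi(\theta)=\max\left\{\sum_{j=1}^Lh_j\mathbf 1^Tx^j:\ \sum_{j=1}^LV_jx^j\le\theta,\ \ x^1,\dots,x^L\ge0\right\}.\tag{4}$$

To describe its value function, consider the $d$-dimensional polytopes

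$$Q_j=\operatorname{conv}\big((S_{j-1}\times\{h_{j-1}\})\cup(S_j\times\{h_j\})\big),\qquad j=1,\dots,L.$$

The facets of $Q_j$ other than its two horizontal bases are called *lateral*.

**Proposition 3.3.** The value function of (4) has the following properties:

(i) $\phi=h_j$ on the boundary of $S_j$, for $j=0,\dots,L$, and $\phi$ takes its maximum $h_L$ on the whole of $S_L$;

(ii) the graph of $\phi$ over the closure of $S_{j-1}\setminus S_j$ is the union of the lateral facets of $Q_j$;

(iii) if $\eta>0$ and $\theta\in\Theta$ lies on the boundary of $o+(1+\eta)C_L$, then

$$\phi(\theta)\le h_L-\eta\rho^{L-1}/(2d).$$

**Proof.** With a slack vector $x^0\ge0$, the constraints of (4) read $\sum_{j=0}^LV_jx^j=\theta$. All the columns belong to $\Theta$, so the variables sum to one. Therefore,

$$\phi(\theta)=\max\{h:(\theta,h)\in H\},\qquad H=\operatorname{conv}\bigcup_{j=0}^L(S_j\times\{h_j\}).$$

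For nonzero $u\in E$, let $\sigma_j(u)=\max\{u^Ty:y\in C_j\}>0$. Let $\sigma(h,u)$ be the piecewise affine function of $h\in[0,h_L]$ which interpolates the values $\sigma_j(u)$ at the points $h_j$. By (3), it is strictly decreasing. Again by (3), for $1\le j<L$,

$$\sigma_j-\sigma_{j+1}\ge\gamma\sigma_j\ge\rho\sigma_{j-1}\ge\rho(\sigma_{j-1}-\sigma_j).$$

Since $h_{j+1}-h_j=\rho(h_j-h_{j-1})$, the function $\sigma(\cdot,u)$ is concave.

For $0\le h\le h_L$, put

$$H(h)=\{\theta\in o+E:\ u^T(\theta-o)\le\sigma(h,u)\text{ for all nonzero }u\in E\}.$$

If $h=(1-t)h_{j-1}+th_j$ with $0\le t\le1$, the additivity of support functions gives $H(h)=(1-t)S_{j-1}+tS_j$. This is the section of $Q_j$ at height $h$. Thus,

$$\bigcup_{j=1}^LQ_j=\{(\theta,h):0\le h\le h_L,\ \theta\in H(h)\}.$$

The right-hand side is convex, by the concavity of $\sigma(\cdot,u)$, and so it equals $H$.

Let $h<h_L$. A boundary point of $H(h)$ belongs to no higher section, because $\sigma(\cdot,u)$ is strictly decreasing. An interior point belongs to a higher section, by continuity. Hence, $\phi(\theta)=h$ if and only if $\theta$ lies on the boundary of $H(h)$. Together with $H(h_j)=S_j$, this proves (i) and (ii).

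For (iii), choose a nonzero $u\in E$ with $u^T(\theta-o)=(1+\eta)\sigma_L(u)$, and let $h=\phi(\theta)$. The concave function $\sigma(\cdot,u)$ lies below the extension of its last affine piece. Since $\sigma_{L-1}\le2d\sigma_L$, we get

$$(1+\eta)\sigma_L\le\sigma(h,u)\le\sigma_L+(h_L-h)\frac{\sigma_{L-1}-\sigma_L}{\rho^{L-1}}\le\sigma_L\left[1+\frac{2d(h_L-h)}{\rho^{L-1}}\right].$$

Dividing by $\sigma_L$ gives the assertion. □

## 4. Complexity Analysis

Problem (4) has $dL$ variables and $d(L+1)$ constraints. Since $L\le d\log_3d$, its data are rational numbers of $O(L\log d)$ bits, and its encoding length is polynomial in $p$. By Proposition 3.3, the range of $\phi$ is $[0,h_L]$ and

$$1\le\epsilon^{\rm MAX}=h_L<2.$$

Thus, up to a factor of two, the tolerances below are also relative to the error of the unsplit simplex.

**Theorem 4.1.** For problem (4), with the notation (1),

$$N\le L(d+1)(d+4^q),\tag{5}$$

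whereas

$$R(\epsilon)\ge\tfrac18D^L\ge\tfrac18(q/4)^{qL/2},\qquad\text{for all }0\le\epsilon\le\epsilon_0=\tfrac14(4d^2L)^{-L}.\tag{6}$$

The proof requires two lemmas. The first says that a block move changes too few coordinates to make a layer complicated. On the unchanged coordinates, its proof follows the staircase triangulation of a prism (see Ref. 14).

**Lemma 4.1.** Each $Q_j$ has a triangulation, with no new vertices, of size at most $d-q+4^q$.

**Proof.** Embed $Q_j$ in $E\times\mathbb R^2$ by sending $(\theta,(1-t)h_{j-1}+th_j)$ to $(\theta-o,1-t,t)$. Then, apply the linear isomorphism from $E\times\mathbb R^2$ onto $\mathbb R^{d+1}$ given by

$$(y,s,t)\mapsto\big(B_{j-1}^{-1}y+(\kappa_{j-1}s+\kappa_jt)\,o,\ \ \kappa_jt\big).$$

The vertices of $Q_j$ go to $\kappa_{j-1}(e_i,0)$ and $\kappa_j(G_je_i,1)$, for $i=1,\dots,d$. Hence, it suffices to triangulate the cone generated by the vectors $(e_i,0)$ and $(G_je_i,1)$, using only these generators.

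Let $\ell=d-q$, and renumber the coordinates so that $G_j$ acts as the identity on the first $\ell$. For $k=0,\dots,\ell$, let $\Gamma_k$ be the cone generated by all the vectors $(G_je_i,1)$ and by the vectors $(e_i,0)$ with $i>k$. We must triangulate $\Gamma_0$. For $z\ge0$, put

$$\psi(z)=z_1+\dots+z_\ell+\max\{\mathbf 1^Ty:\ y\ge0,\ Gy\le(z_{\ell+1},\dots,z_d)^T\}.$$

Then,

$$\Gamma_k=\{(z,\tau):\ z\ge0,\ \ z_1+\dots+z_k\le\tau\le\psi(z)\}.\tag{7}$$

Indeed, $\tau$ is the sum of the coefficients $y_i$ of the generators $(G_je_i,1)$. For a given $z$, we must have $y_i=z_i$ if $i\le k$, and we may choose any $y_i\in[0,z_i]$ if $k<i\le\ell$. The last $q$ coefficients are restricted exactly as in the definition of $\psi$.

Take any triangulation of the full-dimensional cone $\Gamma_\ell$ by its generators. For $i\le\ell$, the only generator of $\Gamma_\ell$ with a nonzero $i$th coordinate is $(e_i,1)$, so it occurs in every full-dimensional cone of the triangulation. There are $2q$ other generators. Hence, the triangulation has size at most $4^q$.

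By (7), for $1\le k\le\ell$, the cone $\Gamma_{k-1}$ is the union of $\Gamma_k$ and

$$\{(z,\tau):\ z\ge0,\ \ z_1+\dots+z_{k-1}\le\tau\le z_1+\dots+z_k\}.$$

The latter is the simplicial cone generated by $(e_i,1)$, $i\le k$, and $(e_i,0)$, $i\ge k$. It meets $\Gamma_k$ in the common facet $\{z\ge0,\ \tau=z_1+\dots+z_k\}$, which contains exactly $d$ generators and is therefore not subdivided. Thus, a triangulation of $\Gamma_k$ extends to $\Gamma_{k-1}$ by adding one cone. After $\ell$ such steps, we have triangulated $\Gamma_0$. □

The second lemma says that an accurate simplex which enters the inner part of $S_L$ can hardly leave $S_L$. Put

$$\eta=1/(2d),\qquad S^-=o+(1-\eta)C_L,\qquad S^+=o+(1+\eta)C_L.$$

**Lemma 4.2.** If a full-dimensional simplex $S\subseteq\Theta$ meets $S^-$ and $\operatorname{err}(S)\le\epsilon_0$, then $S\subseteq S^+$.

**Proof.** Let $\theta'\in S\cap S^-$, and suppose that $S\not\subseteq S^+$. By convexity, $S$ contains a boundary point $\theta''$ of $S^+$. The midpoint $\bar\theta$ of $\theta'$ and $\theta''$ belongs to $S_L$, so that $\phi(\bar\theta)=\phi(\theta')=h_L$. Since $\hat\phi_S$ is affine and does not exceed $\phi$ on $S$, Proposition 3.3(iii) gives

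$$\hat\phi_S(\bar\theta)\le\frac{\phi(\theta')+\phi(\theta'')}2\le h_L-\frac{\rho^{L-1}}{8d^2}.$$

Hence, $\operatorname{err}(S)\ge\rho^{L-1}/(8d^2)>\rho^L/4=\epsilon_0$, a contradiction. □

**Proof of Theorem 4.1.** Each simplex in Lemma 4.1 has $d+1$ facets. Thus, the induced triangulation of the lateral facets of $Q_j$ has at most $(d+1)(d-q+4^q)$ simplices of dimension $p$. By Proposition 3.3(ii), their projections triangulate the closure of $S_{j-1}\setminus S_j$, and $\phi$ is affine on each projection.

By (3), $S_j$ lies in the interior of $S_{j-1}$. No proper face of any $S_j$ is subdivided, since no vertex has been added. Hence, these $L$ triangulations and the simplex $S_L$ fit together face-to-face. Their total size is at most $1+L(d+1)(d-q+4^q)$, which proves (5).

To prove (6), we compare volumes, as is customary for triangulations of the cube (see Ref. 14). Consider a recursive partition with errors at most $\epsilon_0$, and let $S$ be a member which meets $S^-$. By Lemma 4.2, each vertex of $S$ has the form

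$$v=o+(1+\eta)\kappa_L(B\theta-o),\qquad\theta\in\Theta.$$

We have $(B\theta)_i\le\alpha_i$. Also, $\alpha_i\ge1/d$, because the rows of $B$ sum to one. Therefore,

$$v_i\le1/d+(1+\eta)(\alpha_i-1/d)\le(1+\eta)\alpha_i,\qquad i=1,\dots,d.$$

Proposition 2.1 now yields

$$\operatorname{vol}S\le(1+\eta)^d\prod_i\alpha_i\le2\prod_i\alpha_i.$$

Since $Bo=o$, the restriction of $B$ to $E$ has determinant $\det B$. By Bernoulli's inequality and Proposition 3.1,

$$\operatorname{vol}S^-=(1-\eta)^p(1-\gamma)^{Lp}\,|\det B|\ge\tfrac14D^L\prod_i\alpha_i.$$

The partition covers $S^-$, and so it has at least $D^L/8$ members. Finally, $D\ge(q/4)^{q/2}$ by (1). □

The triangulation used for (5) is an exact solution in the sense of Ref. 1. Its vertices are columns of (4) or slack columns, and $\phi$ equals the corresponding cost coefficient at each such column. By concavity, the affine function which agrees with $\phi$ on one of its simplices is at least $\phi$ at every column. Hence, the vertices of that simplex form a dual feasible basis, whose critical region is the simplex itself.

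We also note that the proof of (6) allows overlapping reachable simplices. It allows $\hat\phi_S$ to be replaced by any affine function not exceeding $\phi$ on $S$ as well. Therefore, the bound persists if several recursion trees rooted at $\Theta$ are combined, or if interpolation is replaced by any feasible affine formula.

**Corollary 4.1.** For every sufficiently large $p$, there is an instance of encoding length polynomial in $p$, with at most $p^2$ variables and constraints and with $1\le\epsilon^{\rm MAX}<2$, such that

$$N\le p^3,\qquad R(\epsilon)\ge p^{(1/2-o(1))p}\quad\text{for all }0\le\epsilon\le\epsilon_0,$$

where $\log(1/\epsilon_0)=o(p\log p)$.

**Proof.** Let $q$ be the largest integer such that $q+1$ is a power of two and $4^q\le d$. Then, $q$ is of exact order $\log d$. Let $r$ be the largest integer with $q^{r+1}\le d$, and let $a=\lfloor d/q^r\rfloor$. We have

$$r=(1-o(1))\frac{\log d}{\log q},\qquad(1-1/q)\,d\le aq^r\le d.$$

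It follows that

$$qL=(1-o(1))\frac{d\log d}{\log q},\qquad L=O\!\left(\frac d{\log\log d}\right).$$

Thus, the numbers of variables and constraints are $o(d^2)$, the right-hand side of (5) is $o(d^3)$, and $\log(1/\epsilon_0)=O(L\log d)=o(d\log d)$. By (6),

$$\log R(\epsilon)\ge(qL/2)\log(q/4)-\log8=(1/2-o(1))\,d\log d.\qquad\square$$

In particular, no algorithm which returns recursive partitions with error at most $\epsilon$ has its output size bounded by a polynomial in the input length, $N$, and $1/\epsilon$.

The case $\epsilon=0$ has a purely geometric consequence. A stellar subdivision of a triangulation splits every simplex containing the new point, so an iterated stellar subdivision of $\Theta$ is a recursive partition. Hence, for large $p$, the $p$-simplex has a triangulation of size at most $p^3$ such that every iterated stellar subdivision of the simplex which refines it has size at least $p^{(1/2-o(1))p}$.

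A single layer gives superpolynomial gaps at a much larger tolerance.

**Corollary 4.2.** Let $p$ be sufficiently large, and let $\epsilon=1/[16(p+1)^2]$. There are instances of polynomial encoding length, with $p+1$ variables and $\epsilon^{\rm MAX}=1$, of each of the following kinds:

(i) $N=O(p^2)$ and $R(\epsilon)\ge p^{\Omega(\log\log p)}$;

(ii) $N\le5^p$ and $R(\epsilon)\ge p^{(1/2-o(1))p}$, provided $p+2$ is a power of two.

**Proof.** Apply Theorem 4.1 with $a=r=1$, so that $L=1$ and $\epsilon_0=\epsilon$. For (i), choose $q$ as in the preceding proof. For (ii), choose $q=d$. □

## 5. Two-Parameter Case

The preceding bounds hold for all splitting rules, but require many parameters. We now fix $p=2$ and consider the rules of Refs. 2–3.

Given a simplex $S$, let $\Lambda$ be a set of basic feasible solutions of the dual of $(\mathrm{LP}_\theta)$ which contains an optimal solution for each vertex of $S$. The function

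$$\min_{\lambda\in\Lambda}\lambda^T(b+F\theta)-\hat\phi_S(\theta)\tag{8}$$

bounds the error at $\theta$ from above. A *gap rule* splits $S$ at a maximizer of (8) over $S$. The set $\Lambda$ and the maximizer may be chosen arbitrarily at each split.

Algorithms 3.1 and 3.2 of Ref. 2 use gap rules whenever their solver returns basic dual solutions. The first keeps one solution per vertex; the second reselects these solutions and may add others. On a linear program, the maximum error rule of Ref. 3 is the gap rule in which $\Lambda$ contains all the basic dual feasible solutions.

Let $m\ge6$ and $u_k=(-4)^k$. Consider the problem

$$\max\{x\in\mathbb R:\ x\le u_k^2-u_k\theta_1,\ \ k=0,\dots,m-1\}\tag{9}$$

on the triangle $\Theta\subset\mathbb R^2$ with vertices

$$(u_{m-2}+1,\,0),\qquad(u_{m-1}+1,\,0),\qquad(u_{m-1}+1,\,1).$$

**Theorem 5.1.** For problem (9), $R(0)\le2m-1$. On the other hand, every recursive partition generated by a gap rule and having errors at most 1 contains at least $2^{\lfloor m/2\rfloor-2}$ triangles.

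For the proof, write $\phi(\theta)=-g(\theta_1)$, where

$$g(s)=\max_kg_k(s),\qquad g_k(s)=u_ks-u_k^2=s^2/4-(u_k-s/2)^2.$$

The basic dual solutions are the unit vectors, one for each line $g_k$. The line $g_k$ attains the maximum at $s$ exactly when $u_k$ is nearest to $s/2$. Two lines $g_j$ and $g_k$ cross at $s=u_j+u_k$.

We say that a number $s$ has *level* $k$ if $s=u_k+u_j$ for some $0\le j<k\le m-1$. In this case,

$$3/4\le s/u_k\le17/16.\tag{10}$$

Hence, the level is unique, its parity determines the sign of $s$, and a higher level means a larger absolute value. If $k\ge2$, then $u_{k-2}$ and $u_k$ are consecutive in the ordered set of slopes, with midpoint $17u_k/32$. By (10), $u_{k-2}$ is nearest to $s/2$, and so

$$g(s)=g_{k-2}(s),\qquad 11\cdot16^{k-2}\le g(s)\le16^{k-1}.\tag{11}$$

The sign and the level of a point of $\Theta$ are those of its first coordinate.

**Lemma 5.1.** Let the vertices of a triangle $S$ include both signs and all have levels at least 2. Suppose that their highest level is $k\ge4$. Then, $\operatorname{err}(S)>1$. Moreover, every maximizer of (8) over $S$ has a level at least $k-2$, and it has a positive barycentric coordinate at a vertex of each sign.

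**Proof.** Let $s_-<0<s_+$ be the extreme first coordinates of $S$. Let $\chi$ be the affine function which agrees with $g$ at $s_-$ and $s_+$, and let $v$ be its slope. By (11), $\chi(0)\ge11$, whereas $g(0)=-1$. Since $g$ is convex, $\chi>g$ throughout $(s_-,s_+)$.

For $\theta\in S$, we have

$$-\hat\phi_S(\theta)\le\chi(\theta_1).\tag{12}$$

Equality holds if and only if $\theta$ has positive barycentric coordinates only at vertices with first coordinate $s_-$ or $s_+$. In particular, it holds along an edge which projects onto $[s_-,s_+]$. Taking $\theta_1=0$ on this edge gives $\operatorname{err}(S)\ge12$.

We next locate $v$. One of $s_-,s_+$, say $s$, has level $k$; the other, say $s'$, has level at most $k-1$. By (10) and (11),

$$g(s)-g(s')\ge10\cdot16^{k-2},\qquad|s-s'|<2\cdot4^k.$$

Thus, $v$ has the sign of $u_k$, and $|v|>4^{k-4}$. Furthermore, $g(s)=g_{k-2}(s)$ and $g(s')>0>g_{k-2}(s')$, which imply $|v|<4^{k-2}$. Hence, $v$ lies strictly between the consecutive slopes $u_{k-4}$ and $u_{k-2}$.

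Let $g_\Lambda\le g$ be the maximum of the lines corresponding to $\Lambda$. The function (8) equals $-\hat\phi_S(\theta)-g_\Lambda(\theta_1)$. Therefore, any maximizer $\theta^*$ satisfies (12) with equality, and $\theta_1^*$ maximizes $\chi-g_\Lambda$ on $[s_-,s_+]$. This difference vanishes at the endpoints, by the assumption on $\Lambda$, and is positive between them. So, $s_-<\theta_1^*<s_+$, and the assertion on barycentric coordinates follows.

Finally, $v$ is a subgradient of $g_\Lambda$ at $\theta_1^*$, and it differs from every $u_i$. Hence, two lines $g_i$ and $g_j$ with $u_i<v<u_j$ cross at $\theta_1^*$. Thus, $\theta_1^*=u_i+u_j$, and the location of $v$ forces $\max\{i,j\}\ge k-2$. □

**Proof of Theorem 5.1.** The function $\phi$ is affine on each of at most $m$ vertical strips. Starting from the vertical side of $\Theta$, take the nearest line separating two strips, and split successively at its intersections with the two other sides. This gives two triangles contained in one strip and a smaller triangle with a vertical side, on which we repeat the operation. We obtain at most $2(m-1)+1$ triangles, all with zero error.

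Now fix a recursive partition generated by a gap rule, with errors at most 1. We prove the following claim by induction on $t\ge2$:

*If the vertices of a triangle in the recursion tree include both signs and all have levels at least $t$, then its subtree has at least $2^{\lfloor t/2\rfloor-1}$ leaves.*

The claim is trivial for $t=2,3$, so let $t\ge4$. Two vertices have the same sign; call them the pair, and call the third the lone vertex. By Lemma 5.1, the triangle is split. As long as the splitting point has the sign of the pair, pass to a child in which it replaces a member of the pair. The lone vertex is retained, so the highest level remains at least $t$. Consequently, every new vertex has level at least $t-2$, and Lemma 5.1 continues to apply.

None of these triangles is a leaf, and the tree is finite. Hence, we reach a triangle whose splitting point has the sign of the lone vertex. By Lemma 5.1, it has a child in which the lone vertex is replaced and another in which a member of the pair is replaced. Each of these two children has vertices of both signs, all with levels at least $t-2$. The induction hypothesis applied to both proves the claim.

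The theorem follows by applying the claim to $\Theta$ with $t=m-2$. □

## 6. Conclusions

We have identified two separate limits to the output-polynomial guarantee of Ref. 2. The first lies in the choice of the splitting point. With two parameters, a gap rule can be exponentially worse than the best recursive partition. The dual refinements of Algorithm 3.2 of Ref. 2 do not prevent this when basic solutions are used, and neither does exact knowledge of the error.

The second lies in the splitting operation. When the number of parameters grows, even the best recursive partition can have $p^{(1/2-o(1))p}$ or more simplices at a small positive tolerance, although $p^3$ critical regions solve the problem exactly. A method which is polynomial in the input length, $N$, and $1/\epsilon$ must therefore produce regions which cannot be reached from the initial simplex by splitting.

Some questions remain open. At inverse polynomial tolerances and with $N$ polynomial in $p$, our lower bound is superpolynomial but not exponential, and we do not know the true order. We have not proved a gap when $\epsilon$ is a constant fraction of $\epsilon^{\rm MAX}$, nor do we know whether the exponent $1/2$ in Corollary 4.1 is best possible.

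## References

1. Gal, T., and Nedoma, J., *Multiparametric Linear Programming*, Management Science, Vol. 18, pp. 406–422, 1972.
2. Filippi, C., *An Algorithm for Approximate Multiparametric Linear Programming*, Journal of Optimization Theory and Applications, Vol. 120, pp. 73–95, 2004.
3. Bemporad, A., and Filippi, C., *An Algorithm for Approximate Multiparametric Convex Programming*, Computational Optimization and Applications, Vol. 35, pp. 87–108, 2006.
4. Malyuta, D., and Açıkmeşe, B., *Approximate Multiparametric Mixed-Integer Convex Programming*, arXiv:1902.10994, 2019.
5. Nemesch, L., Ruzika, S., Thielen, C., and Wittmann, A., *Approximation Algorithms for Right-Hand-Side Parametric Linear Programming Problems*, arXiv:2611.09378, 2026.
6. Murty, K. G., *Computational Complexity of Parametric Linear Programming*, Mathematical Programming, Vol. 19, pp. 213–219, 1980.
7. Eisner, M. J., and Severance, D. G., *Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases*, Journal of the ACM, Vol. 23, pp. 619–635, 1976.
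8. Daskalakis, C., Diakonikolas, I., and Yannakakis, M., *How Good Is the Chord Algorithm?*, SIAM Journal on Computing, Vol. 45, pp. 811–858, 2016.
9. Avis, D., Bremner, D., and Seidel, R., *How Good Are Convex Hull Algorithms?*, Computational Geometry, Vol. 7, pp. 265–301, 1997.
10. Adiprasito, K. A., and Pak, I., *All Triangulations Have a Common Stellar Subdivision*, arXiv:2404.05930, 2024.
11. Goodman, G. S., *An Intrinsic Time for Non-Stationary Finite Markov Chains*, Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete, Vol. 16, pp. 165–180, 1970.
12. Richman, D. J., and Schneider, H., *Primes in the Semigroup of Non-Negative Matrices*, Linear and Multilinear Algebra, Vol. 2, pp. 135–140, 1974.
13. Good, I. J., *The Interaction Algorithm and Practical Fourier Analysis*, Journal of the Royal Statistical Society, Series B, Vol. 20, pp. 361–372, 1958.
14. De Loera, J. A., Rambau, J., and Santos, F., *Triangulations: Structures for Algorithms and Applications*, Springer, Berlin, Germany, 2010.
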